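\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Optimality of DeePRC Fixed Points under LICQ:\\ A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main theorem of Zhang, Zuliani, Balta, and Lygeros on Data-Enabled Predictive iteRative Control (DeePRC). The theorem concerns noise-free linear systems with positive definite quadratic cost, convex constraints, and a safe initial trajectory. Once the desired prediction horizon is reached, the iteration cost does not increase, and a trajectory that repeats is infinite-horizon optimal if it satisfies a linear independence constraint qualification (LICQ). Our proof writes the difference between this trajectory and any competitor as a telescoping sum whose terms each fit into one prediction window. It needs no Lagrange multipliers, no sensitivity analysis, and no stability theorem.
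\end{abstract}

\section{Introduction}
\emph{Learning predictive control} improves the execution of a repeated task by building terminal constraints and costs from earlier executions. The model-based scheme is due to Rosolia and Borrelli \cite{lmpc,lmpclin}. The DeePRC algorithm of Zhang et al.\ \cite{deeprc} works from input/output data instead, using the Hankel matrix predictor of \cite{willems,deepc}. Its main guarantee \cite[Theorem~7]{deeprc} has two parts: after the exploration phase the cost is non-increasing, and under LICQ a fixed point solves the infinite-horizon problem. In \cite{deeprc}, these are obtained by citing \cite[Theorem~2]{lmpc} and \cite[Theorem~2]{licq}, respectively.

The difficulty is in the second part. A fixed point is easily seen to be optimal on each prediction window, and one must pass from windows to the whole time axis. In \cite[Theorem~3]{lmpc}, longer finite intervals are reached by averaging perturbations of single states. This requires an interiority condition that excludes active input constraints \cite[Remark~2]{licq}. The only proof under LICQ that we know of is that of Rosolia et al.\ \cite{licq}, for polyhedral constraints. It forms the KKT system of every window, matches the multipliers of overlapping windows, and lengthens the horizon by induction. It then reaches the infinite horizon through closed-loop stability and Lipschitz continuity of the value functions of parametric quadratic programs.

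In this note, LICQ serves only to solve a linear system. The solution cuts off a trajectory at any chosen time without disturbing the active constraints. Two consecutive cut-offs differ within a single window, so the first-order inequalities of the windows telescope to the first-order inequality of the infinite-horizon problem. This replaces all of the steps of \cite{licq} just listed, and one more paragraph covers the general convex constraints of \cite{deeprc}.

Several ingredients are borrowed. Lemma~\ref{lem:compare} repackages the shifting argument of \cite{lmpc,lmpclin,deeprc}, which we prove again, and \cite[Theorem~3]{lmpc} is the closest primal argument. Splitting a direction into local pieces is the principle behind Schwarz methods \cite{lions}, and cutting off a trajectory is Willems' view of controllability \cite{paradigms}.

\paragraph*{Notation}
We write $[a,b]$ for an interval of integers and $u_{[a,b]}=\col(u_a,\dots,u_b)$ for stacked samples. The interior of a set $\W$ is $\intr\W$.

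\section{Preliminaries}
\subsection{Problem Setting}
The setting is that of \cite{deeprc}. The system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t
\end{equation}
has $n$ states, $m$ inputs, and $p$ outputs, and is observable with lag at most $\ell$, where $\ell\ge1$. Put $w_t=\col(u_t,y_t)$. Along any trajectory $w$, the extended state $\xi_t(w)=\col(u_{[t-\ell,t-1]},y_{[t-\ell,t-1]})$ obeys a linear model
\begin{equation}\label{eq:ext}
\xi_{t+1}=\tilde A\xi_t+\tilde Bu_t,\qquad y_t=\tilde C\xi_t+\tilde Du_t .
\end{equation}
Every iteration starts at an equilibrium $\xi^{\rm S}$. The target is also an equilibrium, and we subtract it so that it becomes the origin. The constraint is $w_t\in\W:=\mathcal U\times\mathcal Y$, where $\W$ is convex and $0\in\intr\W$. With $Q,R\succ0$, the stage cost and the iteration cost are
\[
|w_t|^2:=u_t^\top Ru_t+y_t^\top Qy_t,\qquad \|w\|^2:=\sum_{t\ge0}|w_t|^2 .
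\]
Let $\langle\cdot,\cdot\rangle$ be the inner product of the norm $\|\cdot\|$. Let $\F$ be the set of finite-cost trajectories from $\xi^{\rm S}$ with $w_t\in\W$ for all $t\ge0$. The infinite-horizon problem is
\begin{equation}\label{eq:inf}
\min_{w\in\F}\ \|w\|^2 .
\end{equation}

\subsection{Review of DeePRC}
DeePRC explores until its data support a desired horizon $N\ge\ell$, denoted $\bar N$ in \cite{deeprc}. We need only the outcome of this phase.

\begin{assumption}\label{ass:data}
A safe initial trajectory $w^0\in\F$ is stored. The horizon $N$ is reached at iteration $\bar j$, that is, the Hankel matrix of depth $L=\ell+N$ used in all later iterations has rank $mL+n$.
\end{assumption}

The columns of this matrix are trajectories of length $L$. Such trajectories depend linearly on $(x_0,u_{[0,L-1]})\in\R^{n+mL}$, so the columns span all of them (cf.\ \cite{ident}). Predicting with the Hankel matrix is therefore the same as predicting with \eqref{eq:ext}.

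At iteration $j$ the controller holds trajectories $w^i\in\F$, indexed by $i\in M^j\subseteq[0,j-1]$, with costs-to-go $J^i_k=\sum_{s\ge k}|w^i_s|^2$. An exploration iteration contributes its nominal trajectory and a later iteration its closed-loop trajectory, whenever these lie in $\F$. For $j>\bar j$, the problem solved at time $t$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
V_t=\min_{\hat w,\gamma}\ &\sum_{s=t}^{t+N-1}|\hat w_s|^2+\sum_{i,k}\gamma^i_kJ^i_k\\
\text{s.t. }\ &\hat w\text{ follows \eqref{eq:ext} from }\xi_t(w^j),\\
&\hat w_s\in\W,\quad s\in[t,t+N-1],\\
&\xi_{t+N}(\hat w)=\textstyle\sum_{i,k}\gamma^i_k\,\xi_k(w^i),\\
&\gamma\ge0,\quad\textstyle\sum_{i,k}\gamma^i_k=1,
\end{aligned}
\end{equation}
where $i\in M^j$ and $k\ge0$. The weights $\gamma$ encode both the convex safe set and the terminal cost of \cite{deeprc}. The first input of a minimizer is applied, so $w^j_t=\hat w_t$. As in \cite{deeprc}, iterations are treated as infinite sequences, and the definition of the controller presupposes that the minimum is attained when \eqref{eq:mpc} is feasible.

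The terminal state consists of the last $\ell$ predicted samples. Fixing it leaves the first $K:=N-\ell$ samples to vary.

\subsection{The LICQ Condition}
Fix $w\in\F$. A \emph{normal at time $s$} is a vector $\nu\ne0$ with $\nu^\top(z-w_s)\le0$ for all $z\in\W$. Let the rows of $F_s$ be a basis of the span of these normals; $F_s$ is empty if $w_s\in\intr\W$. Consider the problem of joining $\xi_t(w)$ to $\xi_{t+N-1}(w)$ in $N-1$ steps. Its equality constraints and active inequality constraints have the coefficient matrix of the linear system
\begin{equation}\label{eq:lin}
\begin{gathered}
\zeta_t=\alpha,\qquad\zeta_{t+N-1}=0,\\
\zeta_{s+1}=\tilde A\zeta_s+\tilde B\mu_s,\qquad F_se_s=\beta_s,
\end{gathered}
\end{equation}
where $s\in[t,t+N-2]$, the unknowns are $\zeta$ and $\mu$, and $e_s:=\col(\mu_s,\tilde C\zeta_s+\tilde D\mu_s)$.

\begin{assumption}[LICQ]\label{ass:licq}
We have $N\ge2$, and for every $t\ge1$ the coefficient matrix of \eqref{eq:lin} has full row rank.
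\end{assumption}

This is \cite[Assumption~3]{licq} for the model \eqref{eq:ext}, phrased so that it makes sense for any convex $\W$. Indeed, if $\W$ is given by affine or differentiable convex inequalities with independent active gradients, those gradients can be taken as the rows of $F_s$. The only consequence we use is that \eqref{eq:lin} is solvable for all $\alpha$ and $\beta$.

\section{Properties and Guarantees}
\subsection{Closed-Loop Properties}
Both parts of the theorem rest on one comparison: the closed loop costs no more than any trajectory that leaves it and joins a stored one within $K$ steps.

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{ass:data} hold and $j>\bar j$. Then \eqref{eq:mpc} is feasible at all times and $w^j\in\F$. Moreover, $\|w^j\|\le\|v\|$ for every $v\in\F$ such that, for some $t\ge0$ and $i\in M^j$,
\[
v_s=w^j_s\quad(s<t),\qquad v_s=w^i_s\quad(s\ge t+K).
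\]
\end{lemma}

\begin{proof}
At time $0$, the first $N$ samples of $w^0$ are feasible with $\gamma^0_N=1$. Given a minimizer at time $t$, drop its first sample, append $\bar w=\sum\gamma^i_kw^i_k$, and move each weight from $(i,k)$ to $(i,k+1)$. By linearity and convexity\footnote{The series converge because the stored samples are bounded. Closedness of $\W$ is not needed: if a countable convex combination is not in the relative interior, a supporting hyperplane through it contains every point of positive weight, and one inducts on the dimension.} the result is feasible at time $t+1$, and
\[
V_{t+1}\le V_t-|w^j_t|^2+|\bar w|^2-\sum\gamma^i_k|w^i_k|^2\le V_t-|w^j_t|^2 .
\]
Since all $V_s\ge0$, summing gives $\sum_{s\ge t}|w^j_s|^2\le V_t$. In particular $w^j\in\F$.

For $v$ as stated, $\xi_t(v)=\xi_t(w^j)$ and $\xi_{t+N}(v)=\xi_{t+N}(w^i)$. Thus $v_{[t,t+N-1]}$ is feasible at time $t$ with $\gamma^i_{t+N}=1$, and $V_t\le\sum_{s\ge t}|v_s|^2$. Adding the common costs before time $t$ gives $\|w^j\|^2\le\|v\|^2$.
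\end{proof}

\subsection{Convergence Properties}
The following is \cite[Theorem~7]{deeprc}. Both of its claims concern the iterations after exploration, in which the applied trajectory is also the stored one.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold and $j>\bar j$. Then $\|w^{j+1}\|^2\le\|w^j\|^2$. If in addition $u^{j+1}=u^j$ and $w^j$ satisfies Assumption~\ref{ass:licq}, then $w^j$ is the unique solution of \eqref{eq:inf}.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:compare} at iteration $j+1$, with $t=0$ and $v=w^j$.

Now let $w=w^j=w^{j+1}$. A \emph{variation} is a trajectory of \eqref{eq:ext} from $\xi_0=0$. Suppose a variation $q$ vanishes outside a window $I_t:=[t,t+K-1]$ and $w+\varepsilon q\in\F$ for all small $\varepsilon>0$. Then Lemma~\ref{lem:compare} gives $\|w\|\le\|w+\varepsilon q\|$, and hence
\begin{equation}\label{eq:local}
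\langle w,q\rangle\ge0 .
\end{equation}

\emph{Cutting off.} Fix $v\in\F$ and let $d=v-w$. For $t\ge1$, define a variation $e^t$ as follows. It equals $d$ before time $t$, then follows the least-norm solution of \eqref{eq:lin} with $\alpha=\xi_t(d)$ and $\beta=0$, and then stays at zero. Its extended state vanishes at time $t+N-1$, so the preceding $\ell$ samples vanish too. With $e^0:=0$, we have for all $t\ge0$
\[
\begin{gathered}
e^t_s=d_s\quad(s<t),\qquad F_se^t_s=0\quad(s\ge t),\\
e^t_s=0\quad(s\ge t+K-1).
\end{gathered}
\]
Since $w_s\to0\in\intr\W$, the matrices $F_s$ are eventually empty, and the matrix of \eqref{eq:lin} no longer depends on $t$. For large $t$, the part of $e^t$ from time $t$ on is thus a fixed linear function of $\xi_t(d)$. As $\|d\|<\infty$, both $\xi_t(d)$ and the tail of $d$ tend to zero, so $\|e^t-d\|\to0$.

\emph{Telescoping.} The variation $q=e^{t+1}-e^t$ vanishes outside $I_t$. For every normal $\nu$ at time $s$,
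\begin{equation}\label{eq:tangent}
\nu^\top q_s=\begin{cases}\nu^\top(v_t-w_t)\le0,&s=t,\\ 0,&s\ne t.\end{cases}
\end{equation}
If $\W$ is a polyhedron, this means that $w+\varepsilon q\in\F$ for small $\varepsilon>0$, so $q$ satisfies \eqref{eq:local}. For other $\W$, \eqref{eq:local} is verified below. Summing over $t$ gives $\langle w,e^t\rangle\ge0$ for all $t$, and in the limit $\langle w,d\rangle\ge0$. Therefore
\[
\|v\|^2=\|w\|^2+2\langle w,d\rangle+\|d\|^2\ge\|w\|^2+\|v-w\|^2,
\]
which proves optimality and uniqueness.

\emph{Non-polyhedral constraints.} We use the standard device of tilting $q$ inward. Solve \eqref{eq:lin} from time $\max\{t,1\}$ with $\alpha=0$ and $\beta_s=-F_sw_s$, and extend by zero. This gives a variation $a$ that vanishes outside $I_t$. Let $\eta>0$, $s\in I_t$, and $z=q_s+\eta a_s$. If $s=0$, then $w_0+z=v_0\in\W$. If $s\ge1$, every normal at time $s$ has $\nu^\top z\le-\eta\,\nu^\top w_s<0$, by \eqref{eq:tangent} and $0\in\intr\W$. The ray $\{w_s+\varepsilon z:\varepsilon>0\}$ then meets $\intr\W$, since otherwise a separating hyperplane would give a normal with $\nu^\top z\ge0$. In both cases, convexity gives $w_s+\varepsilon z\in\W$ for small $\varepsilon>0$. So \eqref{eq:local} holds for $q+\eta a$, and we let $\eta\to0$.
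\end{proof}

The same proof works under weaker qualifications.

\begin{corollary}\label{cor:weak}
In Theorem~\ref{thm:main}, Assumption~\ref{ass:licq} may be replaced by either of the following:
\begin{enumerate}
\item[(a)] $N\ge2$ and \eqref{eq:lin} is solvable for all $t\ge1$, all $\alpha$ reachable from the origin in \eqref{eq:ext}, and all $\beta$ (only $\beta=0$ if $\W$ is a polyhedron);
\item[(b)] $N\ge n+\ell+1$ and $w^j_s\in\intr\W$ for all $s\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof above solves only the systems listed in (a), and the least-norm solution of a consistent system is linear in its right-hand side. It remains to show that (b) implies (a). Under (b), $F_s$ is empty for $s\ge1$. A reachable $\alpha$ comes from a trajectory of \eqref{eq:sys} started at rest. Its state lies in the reachable subspace of $(A,B)$ and can be driven to zero in $n$ steps. After $\ell$ further zero inputs the extended state is zero, and $n+\ell\le N-1$.
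\end{proof}

\section{Examples}
The first example shows why Corollary~\ref{cor:weak} is useful. Under Assumption~\ref{ass:licq}, the terminal state in \eqref{eq:lin} can be prescribed freely with $\alpha=0$, so all of $\R^{(m+p)\ell}$ is reachable. Reachable extended states are trajectories of length $\ell$, and these span at most $m\ell+n$ dimensions. Assumption~\ref{ass:licq} thus forces $p\ell\le n$, which fails in the numerical example of \cite{deeprc}, where $p=2$ and $\ell=n=4$. There $N=50\ge n+\ell+1$, so Corollary~\ref{cor:weak} still certifies any fixed point that has no active constraint after time $0$.

The second example shows that the qualification can be neither dropped nor imposed on \eqref{eq:sys} in place of \eqref{eq:ext}. Take $x_{t+1}=u_t$ and $y_t=x_t$, with $Q=R=1$, $\W=\R^2$, and $\ell=N=2$. LICQ holds for \eqref{eq:sys} over $N-1=1$ step. Start at the equilibrium $u=y=5$ and let
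\[
y^0=(5,4,3,2,1,0,0,\dots),\qquad u^0_t=y^0_{t+1}.
\]
The vectors $y^0_{[t,t+4]}$, $t\in[0,4]$, are independent, so the Hankel matrix has rank $5=mL+n$ and $\bar j=0$. Since $K=0$, each applied sample is a convex combination of samples of stored extended states. It therefore satisfies $u\ge\max\{y-1,0\}$, as they do. Induction on $t$ gives $w^1_t\ge w^0_t\ge0$ componentwise, while Lemma~\ref{lem:compare} gives $\|w^1\|\le\|w^0\|$. Hence $w^1=w^0$, and likewise $w^j=w^0$ for all $j$. This fixed point costs $85$, whereas $u\equiv0$ costs $25$.

\section{Conclusion}
After exploration, cost monotonicity of DeePRC and optimality of its fixed points under LICQ follow from one comparison lemma and a telescoping sum. The argument covers convex constraints with the target in their interior, and it uses LICQ only through the solvability of \eqref{eq:lin}. Like the original theorem, it does not assert that a fixed point is reached.

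\begin{thebibliography}{9}
\bibitem{lmpc} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, pp.~1883--1896, 2018.

\bibitem{lmpclin} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks: A computationally efficient approach for linear system,'' arXiv:1702.07064, 2017.

\bibitem{deeprc} K.~Zhang, R.~Zuliani, E.~C. Balta, and J.~Lygeros, ``Data-enabled predictive iterative control,'' arXiv:2403.11883, 2024.

\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{deepc} J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019, pp.~307--312.

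\bibitem{licq} U.~Rosolia, Y.~Lian, E.~T. Maddalena, G.~Ferrari-Trecate, and C.~N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~1, pp.~556--563, 2023; arXiv:2010.15153.

\bibitem{lions} P.-L. Lions, ``On the Schwarz alternating method. I,'' in \emph{First Int. Symp. on Domain Decomposition Methods for Partial Differential Equations}. SIAM, 1988, pp.~1--42.

\bibitem{paradigms} J.~C. Willems, ``Paradigms and puzzles in the theory of dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~3, pp.~259--294, 1991.

\bibitem{ident} I.~Markovsky and F.~D\"orfler, ``Identifiability in the behavioral setting,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1667--1677, 2023.
\end{thebibliography}

\end{document}
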